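# Nested simulation of the entire CVaR curve: Optimal bounds for light-tailed and heavy-tailed losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss of a portfolio is often a conditional expectation that can only be simulated. We determine how many samples are needed to estimate its Conditional Value-at-Risk (CVaR) at all levels $\alpha$ simultaneously, to accuracy $\epsilon/(1-\alpha)$ and with confidence $1-\delta$, without any density or smoothness assumption. For light-tailed samples, and more generally under a moment of order $p>2$, the answer is $\Theta(\epsilon^{-2}\log(1/\epsilon)\log(1/\delta))$. No data-independent allocation of samples attains this rate. For heavy-tailed samples with a moment of order $p\in(1,2)$, the answer is $\Theta(\epsilon^{-p/(p-1)}\log(1/\delta))$. In both cases, the whole curve costs as much as one level, up to a constant. We apply the bounds to law-invariant risk measures and to infinite-armed bandits.

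## 1 Introduction

In financial risk management, a portfolio is valued in many possible future market scenarios. Its loss in each scenario is an expectation over later cash flows, and must itself be found by Monte Carlo. The resulting procedure is called *nested simulation*. Its usual target is Conditional Value-at-Risk (CVaR), the average loss beyond the quantile known as Value-at-Risk (VaR). One level of CVaR is often insufficient, since spectral risk measures, expectiles and second-order stochastic dominance involve a continuum of levels. Moreover, caps and guarantees give losses atoms, which the fastest known methods exclude near the VaR.

In this paper, we find the worst-case cost of estimating the entire CVaR curve by nested simulation, under a $p$th moment bound alone, for every $p>1$ other than $2$.

Our starting point is the work of Prashanth, Jagannathan and Kolla [13] on directly observed losses. They reduce CVaR estimation to estimating the mean excess over a fixed threshold. The remainder involves only the losses between two thresholds, so it is at most a distance times a probability. For heavy tails, they truncate the $i$th sample at a level of order $i^{1/p}$.

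In the light-tailed case, we interpolate the mean excess recursively, along a hierarchy of rough quantile estimates. The remainders, which resemble theirs, are tent functions on intervals of small probability. One randomized elimination procedure estimates any number of disjoint tents for the price of one. In the heavy-tailed case, we use the same growing truncation levels, and correct for a change of level only when a large sample actually appears.

As an application, we consider infinite-armed bandits, where we estimate all trimmed means of the reservoir distribution at once.

### 1.1 Related Work

Gordy and Juneja [7] showed that uniform nested simulation costs $O(\epsilon^{-3})$ under smoothness conditions. Adaptive allocation for loss probabilities was developed in [1]. For CVaR at one level, Giles and Haji-Ali [6] obtain $O(\epsilon^{-2})$ by multilevel Monte Carlo, also using the second-order effect of the VaR error. Liang et al. [11] recently proved this rate with the search for VaR included, and stochastic approximation achieves $O(\epsilon^{-2}\log^2(1/\epsilon))$ [3]. These results require a well-behaved density. Without one, [5, Theorem 2] gives $O(\epsilon^{-2}\log^2(1/\epsilon))$ for the mean excess over a single known threshold.

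Hierarchical interpolation of parametric expectations goes back to Heinrich [8]. Krumscheid and Nobile [9] approximate such expectations uniformly, with CVaR as an application, assuming smoothness in the parameter. We borrow the randomized telescoping sum of [14], but let its survival probabilities depend on the data. The truncation in [13] originates in [2]. The bandit problem was introduced in [17], and we compare with that work in Section 3.3.

Section 2 describes the model. Sections 3 and 4 treat light and heavy tails, respectively. All proofs are in Section 5, and Section 6 concludes.

## 2 Preliminaries

Let $Z$ be a random scenario, $Y$ a real random variable, and $X=\mathbb E[Y\mid Z]$ the loss. In each round, an algorithm opens a new independent scenario or returns to an old one. It then receives a fresh sample from the conditional law of $Y$ in that scenario. Scenarios are seen only as labels, so regression on $Z$ is outside the model. The *budget* $n$ is a deterministic bound on the number of rounds.

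Put $H(v)=\mathbb E(X-v)^+$. The CVaR $c_\alpha$ of $X$ at level $\alpha\in[0,1)$ satisfies [15]
$$(1-\alpha)c_\alpha=\inf_{v\in\mathbb R}\{(1-\alpha)v+H(v)\}.\tag{1}$$
For $\alpha>0$, every $\alpha$-quantile attains the infimum. Given an estimate $\hat H$, define $\hat c_\alpha$ by substituting it in (1). Then
$$\mathrm{Err}:=\sup_{0\le\alpha<1}(1-\alpha)|\hat c_\alpha-c_\alpha|\le\|\hat H-H\|_\infty.\tag{2}$$

We work under one of the following assumptions, with $p$ known.

**(C1)** $\mathbb E|Y|^p\le1$ for some $p\in(2,4]$.

**(C2)** $\mathbb E|Y|^p\le1$ for some $p\in(1,2)$.

After rescaling, (C1) covers every $Y$ with a moment of order above $2$, and hence every light-tailed $Y$. The letters $C,c$ denote positive constants that may change between occurrences. They depend only on $p$, except in the lower bounds, where they may also depend on $\alpha$.

## 3 Nested CVaR estimation: Light-tailed case

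### 3.1 Quantile and CVaR estimation

For $a<v<b$, put $\theta=(v-a)/(b-a)$, $\ell^{\rm L}(x)=(1-\theta)(x-a)$ and $\ell^{\rm R}(x)=\theta(b-x)$. The *tent* with base $(a,b)$ and peak $v$ is
$$f(x)=\min\{\ell^{\rm L}(x),\ell^{\rm R}(x)\}^+=(1-\theta)(x-a)^++\theta(x-b)^+-(x-v)^+ .$$
It is 1-Lipschitz and vanishes outside its base. Taking expectations gives
$$H(v)=(1-\theta)H(a)+\theta H(b)-\mathbb Ef(X).\tag{3}$$
The last term is the analogue of the remainder in [13]. We estimate it instead of discarding it.

Assume that $1/\epsilon$ is a large integer, and set
$$R=1/\epsilon,\qquad \Gamma=\epsilon\mathbb Z\cap[-R,R],\qquad \beta=1-2/p,$$
$$J=\lceil2\log_2(1/\epsilon)\rceil,\qquad M=\lceil(8/\beta)\log_2J\rceil .$$
For $0\le j\le J$, let $t_j=2^{-j}$ and $n_j=J4^j$. Within a scenario, $\hat X_j$ denotes the median of three averages of $n_j$ fresh samples each.

The *cells* of a finite set $K$ are the open intervals between its consecutive points. Suppose that each cell is the base of at most one tent. Let $d_1(x)$ be the distance from $x$ to $K$, and $d_2(x)$ the distance to the union of $K$ and the peaks. For each tent, stage $j$ selects the affine function
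$$\ell_j=\begin{cases}0,&\hat X_j\notin(a+t_j,b-t_j),\\ \ell^{\rm L},&\hat X_j\in(a+t_j,b-t_j)\text{ and }\hat X_j\le v+t_j,\\ \ell^{\rm R},&\text{otherwise,}\end{cases}$$
and we put $\ell_{-1}=0$. The tent *switches* at stage $j$ if $\ell_j\ne\ell_{j-1}$.

> **Algorithm 1 (one run for a family of disjoint tents).**
>
> **Initialization:** Open a scenario and draw $U$ uniformly from $[0,1]$. Set $\pi_0=1$, and $T_f=0$ for each tent $f$.
>
> **For** $j=0,\dots,J$, as long as $U\le\pi_j$:
> 1. Compute $\hat X_j$.
> 2. If some tent switches, compute the average $y_j$ of $\lceil J/\pi_j\rceil$ fresh samples. For each tent, add $(\ell_j-\ell_{j-1})(y_j)/\pi_j$ to $T_f$.
> 3. Set $\pi_{j+1}=\min(\pi_j,q_j)$, where $q_j=n_j^{-1}+\sum_{k=1}^2d_k(\hat X_j)^2\,\mathbf 1\{d_k(\hat X_j)\le3t_j\}$.
>
> **Output:** The numbers $T_f$.

A scenario is thus more likely to survive when it seems about to cause a switch. The estimator of $H$ is built in three steps, with all constants $C$ chosen sufficiently large.

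**Step 1 (rough quantiles).** Let $K_0=\{-R,R\}$ and $K_{M+1}=\Gamma$. For $m=1,\dots,M$, put
$$\tau=2^{-m},\qquad \nu=\lceil\tau^4/\epsilon^2\rceil,\qquad D=2\epsilon/\tau^3,\qquad Q=\lceil C\tau^{-3}\rceil .$$
Draw $Q$ independent copies of $\bar Y$, the average of $\nu$ samples from one scenario. If $m=M$, also draw $Q$ independent copies of $\hat X_j$ for each $j$ with $n_j<\nu$. Form $K_m$ by adding to $K_{m-1}$ all points of $\Gamma$ within $2D+\epsilon$ of a drawn value.

For $m\le M$, this gives $|K_m|\le C2^{7m}$. Hence $|K_m|\le2^{k_m}$, where $k_m=\lceil Cm\rceil$ for $m\le M$ and $k_{M+1}=J+2$.

**Step 2 (refinement).** Set $\hat H(R)=0$. Let $\hat H(-R)$ be $R$ plus the average of $100/\epsilon^2$ samples from distinct scenarios.

For $m=1,\dots,M+1$, extend $\hat H$ from $K_{m-1}$ to $K_m$ in at most $k_m$ passes. In a pass, each current cell that contains points of $K_m$ receives a median one of them as its peak. We define $\hat H$ at these peaks by (3), using $\hat H(a)$, $\hat H(b)$ and an estimate of $\mathbb Ef(X)$. That estimate is the median of $\lceil Ck_m\rceil$ averages of $T_f$, each over $\lceil32V_m/\gamma_m^2\rceil$ runs, where
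$$\gamma_m=\frac{\epsilon}{m^2k_m},\qquad V_m=C(2^{-\beta m}+J^{-\beta})\ \ (m\le M),\qquad V_{M+1}=CJ^{-5}.$$
All tents of a pass share the same runs.

**Step 3 (extension).** Interpolate linearly between the points of $\Gamma$. Continue with slope $-1$ to the left of $-R$, and with slope $0$ to the right of $R$.

The final estimator is a pointwise median of independent repetitions, as in Lemma 1 below.

### 3.2 Concentration bounds

**Theorem 1 (*CVaR curve concentration: Light-tailed case*).** For every budget $n$ and every $\epsilon\in(0,1/2]$, there is an algorithm such that, whenever (C1) holds,
$$\mathbb P[\mathrm{Err}>\epsilon]\le2\exp\left(-\frac{cn\epsilon^2}{\log(1/\epsilon)}\right).$$

The exponent is optimal, even for one level and Gaussian noise.

**Theorem 2 (*Lower bound: Light-tailed case*).** Fix $\alpha\in(0,1)$, and let $\epsilon\le\epsilon_0(\alpha)$ and $\delta\le1/8$. Suppose that an algorithm with budget $n$ satisfies $\mathbb P[(1-\alpha)|\hat c_\alpha-c_\alpha|>\epsilon]\le\delta$ whenever $|X|\le1$ and $Y\mid Z\sim\mathcal N(X,1)$.

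(i) Then $n\ge c\,\epsilon^{-2}\log(1/\epsilon)\log(1/\delta)$.

(ii) If the numbers of samples per scenario are chosen independently of the observations, then $n\ge c\,\epsilon^{-2}\log(1/\epsilon)\log\log(1/\epsilon)\log(1/\delta)$.

**Remark 1.** The instances in Theorem 2 satisfy (C1) after division by a constant. They have an atom at the VaR, so there is no conflict with the $O(\epsilon^{-2})$ bounds of [6, 11].

**Remark 2.** Part (ii) covers multilevel estimators with prescribed sample sizes, including antithetic ones. No choice of levels or weights lets them match Theorem 1.

### 3.3 Application: Risk measures and infinite-armed bandits

Consider a risk measure in Kusuoka form [10], with a penalty $g$:
$$\rho(X)=\sup_{\mu\in\mathcal M}\left\{\int c_\alpha\,\mu(d\alpha)-g(\mu)\right\},\qquad A_\rho:=\sup_{\mu\in\mathcal M}\int\frac{\mu(d\alpha)}{1-\alpha}<\infty .$$
Here $\mathcal M$ is a set of probability measures on $[0,1)$. Examples include spectral risk measures with bounded spectrum and coherent expectiles. Substituting $\hat c_\alpha$ for $c_\alpha$ changes $\rho$ by at most $A_\rho\,\mathrm{Err}$. Hence one simulation serves all these risk measures, including any chosen after seeing the data.

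An infinite-armed bandit is the model of Section 2, with scenarios as arms and the law of $X$ as the reservoir. The $\alpha$-trimmed mean of the reservoir is $[(1-\alpha)c_\alpha-\alpha c_{1-\alpha}]/(1-2\alpha)$. Theorem 1 therefore gives the following.

**Corollary 1 (*Simultaneous estimation*).** Assume (C1), and let $\epsilon,\delta\le1/2$. With $C\epsilon^{-2}\log(1/\epsilon)\log(1/\delta)$ pulls, and with probability at least $1-\delta$, one can estimate every $\rho$ as above within $A_\rho\epsilon$, and every trimmed mean with $0<\alpha<1/2$ within $2\epsilon/(1-2\alpha)$.

Wang et al. [17, Table 1] report $\tilde\Theta(\epsilon^{-2.5})$ as the adaptive complexity of one trimmed mean under Gaussian noise. Corollary 1 improves the upper bound. It also shows that a lower bound of that order cannot hold over reservoirs with a bounded moment of order above $2$. Remark 4 extends this to bounded second moments.

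## 4 Nested CVaR estimation: Heavy-tailed case

### 4.1 CVaR estimation

Assume (C2). In this section, put
$$r=\frac p{p-1},\qquad \kappa=\frac{2-p}p,\qquad J=\lceil r\log_2(4/\epsilon)\rceil .$$
Let $B_j=2^{j/p}$, and call $y^{[j]}=y\mathbf 1\{|y|\le B_j\}$ the truncation of $y$ at level $j$. A run produces three triples $(w,A,A')$, each from its own scenario.

1. Draw one sample $Y$, and output $(1,Y^{[0]},0)$.
2. Select $j\in\{1,\dots,J\}$ with probability $\rho_j=2^{-j-\kappa(J-j)/2}$, and output $(0,0,0)$ if none is selected. Otherwise, draw $2^j$ samples and truncate them at level $j-1$. Let $A$ be their average, $A'$ the average of the first half, and $w=1/\rho_j$.
3. Draw one sample $Y$. Output $(0,0,0)$ unless $B_{j-1}<|Y|\le B_j$ for some $1\le j\le J$. In that case, pick $i$ uniformly from $\{1,\dots,2^j\}$ and draw $2^j-1$ further samples. Truncate the first $i-1$ at level $j$ and the rest at level $j-1$, and call their sum $S$. Output $(2^j,\,2^{-j}(S+Y),\,2^{-j}S)$.

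The value of a run at $v$ is $(-v)^+$ plus the sum of $w[(A-v)^+-(A'-v)^+]$ over its triples. Let $\hat H$ be the average of $\lceil C\epsilon^{-r}\rceil$ runs. As before, we finish with a pointwise median of repetitions.

### 4.2 Concentration bounds

**Theorem 3 (*CVaR curve concentration: Heavy-tailed case*).**

(i) For every budget $n$ and every $\epsilon\in(0,1/2]$, there is an algorithm such that, whenever (C2) holds,
$$\mathbb P[\mathrm{Err}>\epsilon]\le2\exp\left(-cn\epsilon^{p/(p-1)}\right).$$

(ii) Fix $\alpha\in(0,1)$, and let $\epsilon\le\epsilon_0(\alpha)$ and $\delta\le1/8$. If $\mathbb P[(1-\alpha)|\hat c_\alpha-c_\alpha|>\epsilon]\le\delta$ for all instances satisfying (C2), then $n\ge c\,\epsilon^{-p/(p-1)}\log(1/\delta)$.

**Remark 3.** This is the exponent given in [13] for one level and directly observed losses. Under (C2), nesting and uniformity in $\alpha$ together cost only a constant factor.

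**Remark 4.** For $p=2$, the proof of (i) gives runs with expected cost $O(J)$ and second moments $O(J)$. Hence a budget of $O(\epsilon^{-2}\log^2(1/\epsilon)\log(1/\delta))$ suffices.

## 5 Proofs

### 5.1 Proof of Theorem 1

We begin with the standard reduction to constant confidence.

**Lemma 1 (*Median of repetitions*).** Suppose that a procedure uses at most $N$ samples in expectation, and achieves $\|\hat H-H\|_\infty\le\epsilon$ with probability at least $0.9$. Then budget $n$ suffices for failure probability $2e^{-cn/N}$.

*Proof.* Abort the procedure if it asks for more than $10N$ samples. It now fails with probability at most $0.2$. Take the pointwise median of $\lfloor n/(10N)\rfloor$ independent repetitions. This median is uniformly within $\epsilon$ of $H$ if more than half of the repetitions are. Hoeffding's inequality finishes the proof. ∎

The main work lies in the next lemma.

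**Lemma 2 (*One run*).** Assume (C1). Algorithm 1 uses at most $CJ$ samples in expectation, whatever the family of tents. Let $f$ be a tent of the family whose base satisfies $\mathbb P[X\in(a,b)]\le\tau\le1$. Then:

(i) $|\mathbb ET_f-\mathbb Ef(X)|\le4\cdot2^{-J}$.

(ii) $\operatorname{Var}T_f\le C(\tau^\beta+J^{-\beta})$.

(iii) If also $\tau\le1/2$ and $\mathbb P[\hat X_j\in(a,b)]\le\tau$ for all $j$, then $\operatorname{Var}T_f\le CJ^3\tau^\beta$.

*Proof.* For the analysis, generate every $\hat X_j$ and $\pi_j$, whether or not stage $j$ is reached. Let $\mathcal G$ be the $\sigma$-field generated by $Z$ and all the $\hat X_j$. Write $\mathbb P_Z,\mathbb E_Z$ for conditioning on $Z$, and put
$$x=X,\qquad\sigma^2=\operatorname{Var}(Y\mid Z),\qquad e_j=|\hat X_j-x|,\qquad\omega=\min(\sigma^2,\sigma^4/J).$$
By Jensen's inequality, $\mathbb E\sigma^p\le1$. Since $\omega\le\sigma^pJ^{-(p-2)/2}$, we have $\mathbb E\omega\le J^{-\beta}$.

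*Preliminary estimates.* The error $e_j$ is at most the second largest of the absolute errors $\xi_1,\xi_2,\xi_3$ of the three averages. Hence $e_j^4\le\sum_{i<k}\xi_i^2\xi_k^2$, which gives
$$\mathbb E_Ze_j^4\le3\sigma^4/n_j^2,\qquad\mathbb E_Ze_j^2\le2\sigma^2/n_j.\tag{4}$$
Let $E_j=\{\max(e_j,e_{j-1})\ge t_j/2\}$, with $e_{-1}=0$. Since $n_jt_j^2=J$, we obtain
$$\mathbb P_Z[E_j]\le C\omega/J.\tag{5}$$
For $g>0$ and $u_j=n_jg^2$, (4) gives $u_j\mathbb P_Z[e_j\ge g/4]\le\min(u_j,C\sigma^4/u_j)$. The $u_j$ grow geometrically, and $u_j\ge J$ when $t_j\le g$. Therefore
$$\sum_jn_jg^2\,\mathbb P_Z[e_j\ge g/4]\le C\sigma^2,\qquad\sum_{j:\,t_j\le g}n_jg^2\,\mathbb P_Z[e_j\ge g/4]\le C\omega.\tag{6}$$
The definition of $\ell_j$ and the identity $\ell^{\rm L}(y)-\ell^{\rm R}(y)=y-v$ give $|\ell_j(\hat X_j)-f(\hat X_j)|\le t_j$. Both functions are 1-Lipschitz, so
$$|\ell_j(x)-f(x)|\le t_j+2e_j.\tag{7}$$

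*When switches occur.* Call a stage $j\ge1$ *critical* if $t_j/2<d_k(x)<4t_j$ for some $k\in\{1,2\}$. There are at most six critical stages. We use two facts.

**(S1)** If $j\ge1$ is not critical and $E_j$ fails, then no tent switches at stage $j$.

Indeed, if $d_1(x)\le t_j/2$, then every tent selects $0$ at stages $j-1$ and $j$. Otherwise $d_1(x)\ge4t_j$. Both estimates then lie in the same component of $\mathbb R\setminus K$ as $x$, at distance more than $t_{j-1}$ from $K$. Suppose that this component carries a tent with peak $v$. As $j$ is not critical, either $|x-v|\le t_j/2$ or $|x-v|\ge4t_j$. In both cases, the two stages select the same piece.

**(S2)** If $x\notin(a,b)$, then $f$ can switch at stage $j\ge0$ only on $E_j$.

This holds because, for such $x$, $\ell_j\neq0$ forces $e_j>t_j$.

*Cost.* Since $d_k$ is 1-Lipschitz,
$$d_k(\hat X_j)^2\mathbf 1\{d_k(\hat X_j)\le3t_j\}\le2d_k(x)^2\mathbf 1\{d_k(x)\le6t_j\}+2e_j^2 .$$
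Also, $\sum_jn_jd^2\mathbf 1\{d\le6t_j\}\le48J$ for every $d\ge0$. Hence $\sum_jn_j\mathbb E_Zq_j\le CJ(1+\sigma^2)$. Because $3n_j\pi_j\le12n_{j-1}q_{j-1}$ for $j\ge1$, the estimates $\hat X_j$ cost at most $CJ(1+\sigma^2)$ in conditional expectation.

Given $\mathcal G$, a stage with a switch costs a further $\pi_j\lceil J/\pi_j\rceil\le J+1$ samples in expectation. By (S1) and (5), the expected number of such stages, given $Z$, is at most $7+C\sigma^2$. Averaging over $Z$ proves the cost bound.

*Part (i).* Put $w_j=\mathbf 1\{U\le\pi_j\}/\pi_j$, so that $T_f=\sum_jw_j(\ell_j-\ell_{j-1})(y_j)$. The $\ell_j$ are affine, so $\mathbb E[T_f\mid\mathcal G]=\ell_J(x)$. Now apply (7) and (4).

*Part (ii).* Let $I=\mathbf 1\{x\in(a,b)\}$. We claim that
$$\mathbb E_Z(T_f-f(x))^2\le C\big((1+\sigma^2)I+\omega\big).\tag{8}$$
Let $\bar T=\sum_jw_j(\ell_j-\ell_{j-1})(x)$, and let $N_f\le J+1$ count the switches of $f$. The slopes of the three pieces differ by at most $1$, and $\mathbb E[w_j^2\mid\mathcal G]=1/\pi_j$. The batches defining the $y_j$ are fresh, so
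$$\mathbb E[(T_f-\bar T)^2\mid\mathcal G]\le\sigma^2N_f/J\le2\sigma^2 .$$
If $I=0$, then (S2) and (5) give $\mathbb E_ZN_f\le C\sigma^2$. In that case $\mathbb E_Z(T_f-\bar T)^2\le C\omega$. It remains to prove (8) with $\bar T$ in place of $T_f$.

For $\ell\in\{0,\ell^{\rm L},\ell^{\rm R}\}$, put $D_j^\ell=\mathbf 1\{\ell_j=\ell\}-\mathbf 1\{\ell_{j-1}=\ell\}$. Then
$$\bar T-f(x)=\ell_0(x)-f(x)+\sum_\ell(\ell(x)-f(x))\sum_{j\ge1}w_jD_j^\ell .$$
The term $\ell_0(x)-f(x)$ has absolute value at most $1+2e_0$, and vanishes if $I=0$ and $e_0\le1$. By (4), it obeys the bound in (8).

Fix $\ell$ and drop the superscript. For $i\le j$, we have $\mathbb E[w_iw_j\mid\mathcal G]=1/\pi_i$. Moreover,
$$D_i\sum_{j>i}D_j=D_i\big(\mathbf 1\{\ell_J=\ell\}-\mathbf 1\{\ell_i=\ell\}\big)\le0 .$$
Thus $\mathbb E[(\sum_{j\ge1}w_jD_j)^2\mid\mathcal G]\le\sum_{j\ge1}|D_j|/\pi_j$. With $g=|\ell(x)-f(x)|$, it suffices to bound $\sum_{j\ge1}g^2\,\mathbb E_Z[|D_j|/\pi_j]$. Note that $1/\pi_j\le n_j$. We split the stages into three groups.

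- *Stages with $g\ge4t_j$.* If $D_j\ne0$, then $\ell$ is selected at stage $j-1$ or $j$. By (7), $\max(e_j,e_{j-1})\ge g/4$. The second bound in (6) shows that these stages contribute at most $C\omega$.

- *Stages with $g<4t_j$, where $I=0$ or $j$ is not critical.* By (S1), (S2) and (5), such a stage contributes at most $Cn_jg^2\omega/J=C\omega(g/t_j)^2$. These terms sum to at most $C\omega$.

- *Critical stages with $g<4t_j$, where $I=1$.* Choose $k$ with $d=d_k(x)\in(t_j/2,4t_j)$, so that $g<8d$ and $d<2$. For $i<j$, we have $d<2t_i$. If $e_i<d/4$, then $3d/4\le d_k(\hat X_i)\le3t_i$, and so $q_i\ge d^2/2$. In all cases, $q_i\ge1/n_i$. Consequently,
$$d^2/\pi_j\le4+\sum_{i<j}n_id^2\mathbf 1\{e_i\ge d/4\}.$$
By (6), each of these at most six stages contributes at most $C(1+\sigma^2)$.

This proves (8). Hölder's inequality now gives $\mathbb E(T_f-f(X))^2\le C(\tau^\beta+J^{-\beta})$.

It remains to bound $\operatorname{Var}f(X)$. If $\tau>1/2$, use $\operatorname{Var}f(X)\le\operatorname{Var}X\le1$. If $\tau\le1/2$, the base cannot contain $[-2,2]$, which has probability at least $3/4$. Then $f(x)\le(|x|+2)I$, and $\mathbb Ef(X)^2\le9\tau^\beta$. This proves (ii).

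*Part (iii).* The $j$th summand of $T_f$ vanishes unless $\hat X_j$ or $\hat X_{j-1}$ lies in $(a,b)$. This event belongs to $\mathcal G$ and has probability at most $2\tau$. By (7), the second moment of the summand given $\mathcal G$ is at most
$$C(J+n_je_j^2+n_je_{j-1}^2+\sigma^2)\quad(j\ge1),\qquad C(1+x^2+e_0^2+\sigma^2)\quad(j=0).$$
By (4) and $p\le4$, these variables have $L^{p/2}$ norm at most $CJ$. By Hölder's inequality, each summand has second moment at most $CJ\tau^\beta$. Minkowski's inequality over the $J+1$ summands gives (iii). ∎

**Lemma 3 (*Rough quantiles*).** Step 1 uses at most $C\epsilon^{-2}$ samples. With probability at least $0.99$, the following holds for every $m\le M$ and every cell $(a,b)$ of $K_m$ that contains a point of $\Gamma$:

- $\mathbb P[X\in(a,b)]\le2^{-m}$;
- if $m=M$, then $\mathbb P[\hat X_j\in(a,b)]\le2^{-M}$ for all $j$.

Here $X$ and $\hat X_j$ refer to a fresh scenario.

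*Proof.* Level $m$ costs at most $5Q\nu\le C(2^{-m}\epsilon^{-2}+8^m)$. Since $8^M$ is polynomial in $J$, the total is at most $C\epsilon^{-2}$.

By the Dvoretzky–Kiefer–Wolfowitz inequality [12], the empirical CDF of $Q$ independent draws has uniform error above $s$ with probability at most $2e^{-2Qs^2}$. Take $s=\tau/8$. At most $3/\tau$ distributions are sampled at level $m$, and $Q\tau^2\ge C/\tau$. Hence, with probability at least $0.99$, at every level and for every sampled distribution, an interval containing no draw has probability at most $\tau/4$.

Assume this event. The claim is trivial for $m=0$, so let $m\ge1$. Every point of $(a,b)$ is within $\epsilon$ of a point of $\Gamma\setminus K_m$. Thus $(a-2D,b+2D)$ contains no draw of level $m$. Since $\mathbb P[|\bar Y-X|>D]\le1/(\nu D^2)\le\tau/4$, we obtain
$$\mathbb P[X\in(a-D,b+D)]\le\tau/2 .$$
Now let $m=M$. If $n_j<\nu$, then $\hat X_j$ was sampled directly. If $n_j\ge\nu$, then (4) gives $\mathbb P[e_j>D]\le\tau/2$, and the last display completes the proof. ∎

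*Proof of Theorem 1.* We may assume that $1/\epsilon$ is an integer exceeding a suitable constant, as this affects only $c$. Then $k_m\ge m$ and $4\cdot2^{-J}\le\gamma_m/2$ for all $m$.

Condition on an outcome of Step 1 for which Lemma 3 holds. Each tent used in passing from $K_{m-1}$ to $K_m$ lies in a cell of $K_{m-1}$ that contains a point of $\Gamma$. Hence $\operatorname{Var}T_f\le V_m$. For $m\le M$, this is Lemma 2(ii). For $m=M+1$, it follows from Lemma 2(iii) and $2^{-\beta M}\le J^{-8}$.

By Lemma 2(i) and Chebyshev's inequality, each average misses $\mathbb Ef(X)$ by more than $\gamma_m$ with probability at most $1/8$. The median does so with probability at most $4^{-k_m}/100$. There are at most $2^{k_m}$ tents at level $m$. So all the medians are accurate with probability at least $0.99$.

Both $H(R)$ and $\mathbb E(-R-X)^+$ are at most $\mathbb EX^2/R\le\epsilon$. Thus the error on $K_0$ is at most $2\epsilon$ with probability at least $0.99$. Since (3) takes a convex combination of earlier values, each pass increases the maximum error by at most $\gamma_m$. The error on $\Gamma$ is therefore at most $2\epsilon+\sum_mk_m\gamma_m\le4\epsilon$. Step 3 adds at most $\epsilon$. Hence $\|\hat H-H\|_\infty\le5\epsilon$ with probability at least $0.97$.

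For every outcome of Step 1, the number of runs is at most
$$C\sum_{m=1}^{M+1}k_m^2\Big(1+\frac{V_mm^4k_m^2}{\epsilon^2}\Big)\le C(M^3+J^2)+\frac C{\epsilon^2}\Big(\sum_{m\ge1}m^82^{-\beta m}+\frac{M^9}{J^\beta}+\frac{M^4}J\Big)\le\frac C{\epsilon^2},$$
because $M=O(\log J)$. By Lemmas 2 and 3, the expected total cost is at most $CJ\epsilon^{-2}$. Replace $\epsilon$ by $\epsilon/5$, and apply Lemma 1 and (2). ∎

### 5.2 Proof of Theorem 2

*Two instances.* Put $\lambda=\min(\alpha,1-\alpha)$, $L=\lfloor\log_2(\lambda/(48\epsilon))\rfloor$ and $\eta=6\epsilon/L$. For $1\le l\le L$, let $h_l=2^{-l}$ and $\nu_l=(\delta_{h_l}+\delta_{-h_l})/2$, where $\delta_y$ is the point mass at $y$. Consider the following laws for $X$:
$$\mu_0=\Big(\alpha-\frac\lambda2\Big)\delta_{-1}+\Big(1-\alpha-\frac\lambda2\Big)\delta_1+\frac\lambda2\delta_0+\frac\lambda{2L}\sum_l\nu_l,\qquad\mu_1=\mu_0+\eta\sum_l\frac{\nu_l-\delta_0}{h_l}.$$
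The mass removed from $0$ is at most $\eta2^{L+1}\le\lambda/4$. So $\mu_1$ is a probability measure with $d\mu_1/d\mu_0\ge1/2$. Zero is an $\alpha$-quantile of both laws. By (1), their values of $(1-\alpha)c_\alpha$ differ by $\eta L/2=3\epsilon$.

*One scenario.* Let $Y_1,Y_2,\dots$ be its samples, with partial sums $S_t$. Write $\mathbb E$ for expectation when $X\sim\mu_0$, and $\mathbb E_*$ for expectation when $X=0$. Relative to $X=0$, the first $t$ samples under $X\sim\nu_l$ have likelihood ratio
$$\Lambda_l(t)=\cosh(h_lS_t)\,e^{-th_l^2/2}.$$
Under $X\sim\mu_0$, they have a likelihood ratio $W_t\ge\frac\lambda2+\frac\lambda{2L}\sum_l\Lambda_l(t)$. The likelihood ratio of the samples under $\mu_1$ against $\mu_0$ is $1+\eta G_t\ge1/2$, where
$$G_t=W_t^{-1}\sum_lh_l^{-1}(\Lambda_l(t)-1).$$
We claim that every bounded stopping time $T$ satisfies
$$\mathbb EG_T=0,\qquad\mathbb EG_T^2\le CL\,\mathbb ET.\tag{9}$$

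The first identity follows from optional stopping. For the second, abbreviate $\Lambda_l=\Lambda_l(T)$, and put $s^2=S_T^2+T$ and $I_l=\mathbf 1\{h_l|S_T|>1\}$. Considering $I_l=0$ and $I_l=1$ separately gives
$$|\Lambda_l-1|\le\min(1,h_l^2s^2)+\Lambda_lI_l .$$
We have $\sum_lh_l^{-1}\min(1,h_l^2s^2)\le4s$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_lh_l^{-1}\Lambda_lI_l\Big)^2\le\frac{2L}\lambda W_T\sum_lh_l^{-2}\Lambda_lI_l.\tag{10}$$
Since $\mathbb EG_T^2=\mathbb E_*[W_TG_T^2]$ and $\mathbb E_*s^2=2\mathbb E_*T$, it follows that
$$\mathbb EG_T^2\le C\,\mathbb E_*T+CL\sum_lh_l^{-2}\,\mathbb E_*[\Lambda_lI_l].$$

Let $T_l$ be the first $t$ with $|S_t|>1/h_l$. Optional stopping gives $\mathbb E_*[\Lambda_lI_l]\le\mathbb E_*[\Lambda_l(T_l);T_l\le T]$. Moreover,
$$\Lambda_l(T_l)\le e^{1+h_l|Y_{T_l}|}\le e^2+e^{1+|Y_{T_l}|}\mathbf 1\{|Y_{T_l}|>1/h_l\}.$$
Using $\sum_lh_l^{-2}\mathbf 1\{1/h_l<u\}\le\frac43u^2$, we obtain
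$$\sum_lh_l^{-2}\,\mathbb E_*[\Lambda_lI_l]\le C\,\mathbb E_*\max_{t\le T}S_t^2+C\,\mathbb E_*\sum_{t\le T}Y_t^2e^{|Y_t|}\le C\,\mathbb E_*T,$$
by Doob's inequality and Wald's identity. Finally, $\mathbb E_*T\le(2/\lambda)\mathbb ET$. This proves (9).

*Part (i).* Let $P_0,P_1$ be the laws of the full transcript, and let $T^{(i)}$ be the number of samples taken from scenario $i\le n$. Condition on the algorithm's internal randomness and on the sample sequences of all other scenarios. Then $T^{(i)}$ is a bounded stopping time for scenario $i$, so (9) applies, even though the algorithm may revisit scenarios.

The likelihood ratio of the transcript is $\prod_i(1+\eta G^{(i)})$, where $G^{(i)}$ is $G_{T^{(i)}}$ computed in scenario $i$. Since $-\log(1+u)\le-u+u^2$ for $u\ge-1/2$,
$$\mathrm{KL}(P_0\|P_1)\le C\eta^2L\sum_i\mathbb ET^{(i)}\le Cn\epsilon^2/L .$$
The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [16, Section 2.4]. The estimator yields a test with both errors at most $\delta$. Hence $\mathrm{KL}\ge\log(1/(4\delta))\ge\frac13\log(1/\delta)$, which proves (i).

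*Part (ii).* Given the internal randomness, the sample sizes are now deterministic. It therefore suffices to show that $\mathbb EG_t^2\le CtL/\log L$ for fixed $t$. Split the sum defining $G_t$ according to whether $th_l^2\le\frac12\log L$.

For indices that satisfy this inequality,
$$\mathbb E_*(\Lambda_l-1)^2=\cosh(th_l^2)-1\le t^2h_l^4\sqrt L .$$
By Minkowski's inequality and $W_t\ge\lambda/2$, they contribute at most $Ct\sqrt L\log L$.

For the other indices, use $|\Lambda_l-1|\le1+\Lambda_l$ and the argument of (10). Their contribution is at most
$$C\Big(\sum h_l^{-1}\Big)^2+CL\sum h_l^{-2}\le CtL/\log L,$$
where both sums run over these indices only. This proves (ii). ∎

### 5.3 Proof of Theorem 3

*Part (i).* Fix $v$. Let $\Psi(j,l)=\mathbb E\big(2^{-j}\sum_{i\le2^j}Y_i^{[l]}-v\big)^+$, where the $Y_i$ come from one scenario.

*Bias.* The first triple contributes $\Psi(0,0)-(-v)^+$ in expectation. The second contributes $\sum_{j=1}^J[\Psi(j,j-1)-\Psi(j-1,j-1)]$.

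For the third, raise the truncation level of $2^j$ samples from $j-1$ to $j$, one sample at a time, as in Lindeberg's replacement method. The $i$th change has an effect only if $B_{j-1}<|Y_i|\le B_j$, and it then replaces $0$ by $Y_i$. The weight $2^j$ cancels the probability of choosing $i$. So the third triple contributes $\sum_{j=1}^J[\Psi(j,j)-\Psi(j,j-1)]$.

Altogether, a run has mean $\Psi(J,J)$. Since $\mathbb E(Y^{[j]})^2\le B_j^{2-p}=2^{\kappa j}$, we have, uniformly in $v$,
$$|\Psi(J,J)-H(v)|\le\mathbb E|Y-Y^{[J]}|+\sqrt{2^{\kappa J-J}}\le2\cdot2^{-J/r}\le\epsilon/2 .$$

*Cost.* The first triple uses one sample. The second uses $\sum_j2^j\rho_j\le C$ samples in expectation. The third uses at most $1+2|Y|^p$ samples, because $2^j=2B_{j-1}^p$. So a run has expected cost at most $C$.

*Uniform deviation.* Put $\zeta=w(A-A')$. For the first and third triples, $|\zeta|\le|Y^{[J]}|$, so $\mathbb E\zeta^2\le2^{\kappa J}$. For the second,
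$$\mathbb E\zeta^2\le\sum_j2^{\kappa j-j}/\rho_j=2^{\kappa J}\sum_j2^{-\kappa(J-j)/2}\le C2^{\kappa J}.$$
Since $\kappa r=r-2$, in all three cases $\mathbb E\zeta^2\le C\epsilon^{2-r}$.

Let $\xi$ be uniform between $A$ and $A'$. Then
$$w[(A-v)^+-(A'-v)^+]=\mathbb E[\zeta\mathbf 1\{\xi>v\}\mid w,A,A'].$$
Consider the average of $N$ independent copies of the left side. By Jensen's inequality and symmetrization with independent random signs $s_i$, its expected uniform deviation from its mean is at most
$$\frac2N\,\mathbb E\sup_v\Big|\sum_{i\le N}s_i\zeta_i\mathbf 1\{\xi_i>v\}\Big|\le4\sqrt{\mathbb E\zeta^2/N}.$$
For the last step, condition on the pairs $(\zeta_i,\xi_i)$, order them by $\xi_i$, and apply Doob's $L^2$ inequality to the partial sums.

With $N=\lceil C\epsilon^{-r}\rceil$, Markov's inequality gives $\|\hat H-H\|_\infty\le\epsilon$ with probability at least $0.9$. Lemma 1 and (2) prove (i).

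*Part (ii).* We use the standard two-point construction for heavy-tailed means [4]. Let $q=(3\epsilon)^r$, and take $\epsilon$ small enough that $q\le\min(1/2,1-\alpha)$. In the first instance, $Y=X=0$. In the second, $Y=X$ equals $q^{-1/p}$ with probability $q$, and $0$ otherwise.

Both instances satisfy (C2), and their values of $(1-\alpha)c_\alpha$ are $0$ and $3\epsilon$. In the second instance, the first $n$ scenarios all have zero loss with probability $(1-q)^n$. On that event, the algorithm behaves as in the first instance. Hence $\delta\ge(1-\delta)(1-q)^n\ge\frac12e^{-2qn}$, which proves (ii). ∎

## 6 Concluding Remarks

Under a moment of order $p\neq2$, the entire CVaR curve of a conditional expectation can be simulated at the worst-case cost of a single level. That cost has order $\epsilon^{-2}\log(1/\epsilon)\log(1/\delta)$ for $p>2$, where adaptive sampling is necessary, and $\epsilon^{-p/(p-1)}\log(1/\delta)$ for $p<2$.

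The boundary case $p=2$ is not settled here: Theorem 2 and Remark 4 leave a gap of one logarithm. The optimal dependence on $\alpha$ for a single level close to $1$ in the light-tailed case also remains open.
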